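# A Volume Argument for the Finite Termination of Adaptive Reduction and Adaptive Convexification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Steuermann's theorem that the adaptive reduction and adaptive convexification algorithms for semi-infinite programs terminate. As in the original theorem, the data are smooth, the index set is compact, the feasible set lies in the interior of a box, and the first subproblem is consistent. The proof counts boxes by volume and yields an explicit iteration bound. It also bounds the number of outer iterations of the variants with X-adaptation. Their inner loop is shown to be finite for concave overestimators, and under positivity conditions on the slopes when unimodal overestimators are used.

**Contents.** 1 Introduction · 2 Background · 3 The Adaptive-Reduction and Adaptive-Convexification Algorithms · 4 X-adaptation and the hybrid method · 5 Final remarks

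# 1 Introduction

This note concerns the semi-infinite program

$$SIP:\qquad \min_{x\in X} f(x)\quad s.t.\quad g(x,y)\le 0\quad\text{for all } y\in Y,$$

where $X\subset\mathbb R^n$ is a compact box and $Y\subset\mathbb R^m$. The functions $f$ and $g$ are $C^1$, and $g$ is $C^2$ wherever concave overestimators are used. Put $M=\{x\in\mathbb R^n\mid g(x,y)\le0\text{ for all }y\in Y\}$.

Discretizing $Y$ may produce iterates outside $M$. Floudas and Stein [4] avoided this for an interval $Y$ by overestimating $g$ on the pieces of an adaptive subdivision. Steuermann [9] treated index sets of any dimension and shape with two methods: the adaptive reduction algorithm (*ara*) and the adaptive convexification algorithm (*aca*). The second is also the subject of the paper by Stein and Steuermann [8]. A related feasible method, which bisects a time interval and uses barrier functions, is analyzed in [10].

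Throughout we work under two assumptions taken from [9].

**Assumption 1.** *$M\subset \operatorname{int}X$.*

**Assumption 2.** *$Y$ is non-empty and compact.*

The main result of [9], Theorems 3.3.6 and 4.3.4, says that *ara* and *aca* stop after finitely many steps. Its proof rests on two lemmata about shrinking sequences of boxes, followed by a six-step argument with accumulation points of iterates, indices and multipliers. We are not aware of an earlier simplification of that proof.

Our proof takes no limits and consists of two observations.

- Cutting a large box creates no short edge. By volume, only boundedly many large boxes can be cut.
- Whenever the termination test fails, a large box is cut.

This proves both theorems at once, for the unchanged algorithms and all admissible parameters. No result of [9] is used.

The estimate behind the second observation comes from the proofs of [9, Lemmata 3.3.2 and 4.3.2], where it shows that some box is cut. We add that it also bounds the size of that box from below. Counting by volume or packing is a standard device in global optimization; see [3, 7] for examples, and [5] for the classical theory of exhaustive subdivisions.

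Chapter 2 fixes notation, and Chapter 3 states the two algorithms. The whole termination proof is in Section 3.3. Chapter 4 treats the three variants with X-adaptation, whose inner loop needs conditions on the slopes when unimodal overestimators occur. Chapter 5 contains final remarks.

# 2 Background

Section 2.1 describes the approximation of $Y$ by boxes, and Section 2.2 the two overestimators.

## 2.1 Reduced outer approximations

For a box $C=[a,b]\subset\mathbb R^m$ with $a<b$ and for $y\in C$, write

$$w_j(C)=b_j-a_j,\qquad |C|=\max_j w_j(C),\qquad d_j(y,C)=\min\{y_j-a_j,\ b_j-y_j\}.$$

We call $|C|$ the *size* of $C$. Fix a box $B\supset Y$ and put $W_j=w_j(B)$. A *reduced outer approximation* of $Y$ is a finite family $\mathcal B$ of boxes in $B$ that have disjoint interiors, cover $Y$, and each meet $Y$.

## 2.2 Overestimating techniques

On a box $C=[a,b]\subset B$ the function $g(x,y)$ is replaced by $g(x,y)+e_C(y)$. There are two choices of $e_C$. The constants $L$ and $\alpha$ below are computed once, on $X\times B$.

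The *unimodal* overestimator of [9] builds on the optimal centered forms of [2]. It uses

$$e_C(y)=\sum_{j=1}^m\min\{p_j(y_j-a_j),\ q_j(b_j-y_j)\},\tag{2.1}$$

with *slopes* $p_j,q_j\in[0,L]$ such that $-p_j<\partial g/\partial y_j<q_j$ on $X\times C$. In the notation of [9], $p=-\underline L$ and $q=\overline L$. The function $g(x,\cdot)+e_C$ increases strictly in $y_j$ up to $c_j=(p_ja_j+q_jb_j)/(p_j+q_j)$ and decreases strictly afterwards. Hence the *center* $c$ is its only maximizer on $C$.

The *concave* overestimator of the $\alpha$BB method [1] uses

$$e_C(y)=\frac{\alpha_C}{2}\sum_{j=1}^m(y_j-a_j)(b_j-y_j),\tag{2.2}$$

where $\alpha_C\in(0,\alpha]$ exceeds the eigenvalues of $D_y^2g$ on $X\times C$.

Put $K_j=L$ in case (2.1) and $K_j=\alpha W_j/2$ in case (2.2). Comparing term by term gives

$$0\le e_C(y)\le\sum_{j=1}^m K_j\,d_j(y,C)\qquad\text{for all }y\in C.\tag{2.3}$$

Section 3.3 needs no other property of the overestimators.

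# 3 The Adaptive-Reduction and Adaptive-Convexification Algorithms

The algorithm *ara* uses (2.1) and *aca* uses (2.2). Otherwise they agree, so we treat them together. Section 3.1 gives the subproblem and the termination test, Section 3.2 the algorithms, and Section 3.3 the proof.

## 3.1 Relaxation and stationarity

For a reduced outer approximation $\mathcal B$ consider

$$SIP(\mathcal B):\qquad\min_{x\in X}f(x)\quad s.t.\quad g(x,y)+e_C(y)\le0\quad\text{for all }y\in C,\ C\in\mathcal B.$$

Its feasible points lie in $M$, because $e_C\ge0$ and $\mathcal B$ covers $Y$.

Fix tolerances $\epsilon_{act},\epsilon_{stat},\epsilon_Y>0$. *Solving* $SIP(\mathcal B)$ means computing

- a feasible point $x$,
- boxes $C^k\in\mathcal B$ and indices $y^k\in C^k$ for $k=1,\dots,n+1$,
- non-negative multipliers $\kappa,\lambda_1,\dots,\lambda_{n+1}$ with sum one,

such that

$$\kappa\nabla f(x)+\sum_{k=1}^{n+1}\lambda_k\nabla_xg(x,y^k)=0,\tag{3.1}$$

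$$g(x,y^k)+e_{C^k}(y^k)\ge-\epsilon_{act}\qquad\text{whenever }\lambda_k>0.\tag{3.2}$$

In *ara* the indices are the centers of their boxes. As in [9], solving a subproblem counts as one step.

**Definition 3.1.1** (cf. [9, Definitions 3.2.1 and 4.2.1]). *These data pass the termination test if*

*(i) $x\in M$, and the left-hand side of (3.1) has norm at most $\epsilon_{stat}$;*

*(ii) $\lambda_kg(x,y^k)\in[-2\lambda_k\epsilon_{act},0]$ for each $k$;*

*(iii) $y^k\in Y$ or $|C^k|<\epsilon_Y$, for each $k$.*

In the language of [9], $x$ is then $\epsilon_{stat}$-stationary for $SIP$ with $2\epsilon_{act}$-active, $\epsilon_Y$-feasible indices. For *aca*, [9] lets any box of $\mathcal B$ containing $y^k$ serve in (iii). This can only make the algorithm stop earlier.

## 3.2 Algorithms

The splitting step depends on a constant $\epsilon>0$ and a threshold $\epsilon_{split}$ with

$$0<\epsilon_{split}<\tfrac12,\qquad \epsilon_{split}\sum_{j=1}^mK_jW_j\le\epsilon_{act}.\tag{3.3}$$

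The second condition reads $\epsilon_{split}\le\epsilon_{act}/(L\|W\|_1)$ for *ara* and $\epsilon_{split}\le2\epsilon_{act}/(\alpha\|W\|_2^2)$ for *aca*. These are exactly the requirements of [9].

**Algorithm 1** Splitting step, $refine(C,\eta)$ for $\eta\in C\in\mathcal B$ ([9, Algorithms 1 and 3]).

1. Let $P=\{j\mid d_j(\eta,C)>\epsilon_{split}\,w_j(C)\}$.
2. If $\eta\notin Y$, or if $w_j(C)<\epsilon|C|$ for some $j\in P$, replace $\eta$ by the barycenter of $C$. Then $P$ becomes $\{1,\dots,m\}$.
3. If $P\neq\emptyset$, choose $l\in P$ with $w_l(C)$ maximal and *cut* $C$ along the hyperplane $y_l=\eta_l$. Give both pieces parameters (slopes or $\alpha$-values) no larger than those of $C$. In $\mathcal B$, replace $C$ by those pieces that meet $Y$.

After each call, $\mathcal B$ is again a reduced outer approximation.

**Algorithm 2** *ara* and *aca* ([9, Algorithms 2 and 4]).

1. Start from a reduced outer approximation $\mathcal B=\mathcal B_0$ for which $SIP(\mathcal B)$ is consistent.
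2. Solve $SIP(\mathcal B)$. Stop if the data pass the termination test.
3. Call $refine(C^k,y^k)$ for $k=1,\dots,n+1$, and return to step 2.

An *iteration* is one execution of step 3. The boxes $C^k$ need not be distinct. If $C^k$ has already been cut in the current iteration, the call may be skipped or applied to a piece containing $y^k$. The proof covers both conventions.

Step 2 can always be carried out. By (2.1) and (2.2), $e_D\le e_C$ on each piece $D$ of $C$, so the subproblems stay consistent. Their feasible sets are compact and lie in $\operatorname{int}X$. Thus a minimizer exists, and John's necessary conditions [6] at that point are (3.1) together with (3.2) for $\epsilon_{act}=0$.

## 3.3 Convergence results

Let $N_0$ be the number of boxes in $\mathcal B_0$, let $h>0$ be the shortest edge length among them, and put

$$\theta=\min\{\tfrac12,\ \epsilon\cdot\epsilon_{split}\}.$$

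The first lemma is purely geometric.

**Lemma 3.3.1.** *Let $\delta>0$ and $\rho=\min\{h,\theta\delta\}$. Any sequence of calls of Algorithm 1 starting from $\mathcal B_0$ cuts at most $\operatorname{vol}(B)/\rho^m-N_0$ boxes of size at least $\delta$.*

*Proof.* A cut of $C$ divides one edge length into two parts, each at least $\theta|C|$. Indeed, if $\eta$ is replaced by the barycenter, a longest edge is halved. Otherwise $l\in P$ and $w_l(C)\ge\epsilon|C|$, so both parts exceed $\epsilon_{split}\,w_l(C)\ge\theta|C|$.

Consider the first $t$ cuts of boxes of size at least $\delta$. Such a box descends only from boxes of size at least $\delta$. We can therefore perform just these $t$ cuts on $\mathcal B_0$, in their original order, keeping all pieces. This gives $N_0+t$ boxes in $B$ with disjoint interiors. Each of their edge lengths either occurs in $\mathcal B_0$ or was created by one of the $t$ cuts, so it is at least $\rho$. Hence $(N_0+t)\rho^m\le\operatorname{vol}(B)$. □

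The second lemma links the termination test to the geometry.

**Lemma 3.3.2.** *If the data from step 2 of Algorithm 2 fail the termination test, the ensuing iteration cuts a box of size at least*

$$\delta_0=\min\{\epsilon_Y,\ 2\epsilon_{split}\min_jW_j\}.$$

*Proof.* Condition (i) of the test and the upper bound in (ii) follow from (3.1) and the feasibility of $x$ for $SIP(\mathcal B)$. So for some $k$, either (iii) or the lower bound in (ii) fails. It suffices to show that $|C^k|\ge\delta_0$ and that $refine(C^k,y^k)$ makes a cut. Then $C^k$ is cut by this call or by an earlier call of the same iteration.

If (iii) fails, then $|C^k|\ge\epsilon_Y$ and $y^k\notin Y$, so the call cuts $C^k$ through its barycenter.

If the lower bound in (ii) fails, then $\lambda_k>0$ and $g(x,y^k)<-2\epsilon_{act}$. By (2.3), (3.2) and (3.3),

$$\sum_jK_j\,d_j(y^k,C^k)\ \ge\ e_{C^k}(y^k)\ >\ \epsilon_{act}\ \ge\ \sum_jK_j\,\epsilon_{split}W_j.$$

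Hence $d_j(y^k,C^k)>\epsilon_{split}W_j$ for some $j$. This gives $|C^k|\ge2d_j(y^k,C^k)>\delta_0$. Since $W_j\ge w_j(C^k)$, it also gives $j\in P$, so the call makes a cut. □

The main result follows.

**Theorem 3.3.3.** *Under Assumptions 1 and 2 and condition (3.3), both ara and aca terminate after at most*

$$T=\left\lfloor\frac{\operatorname{vol}(B)}{\min\{h,\theta\delta_0\}^m}\right\rfloor-N_0$$

*iterations.*

*Proof.* By Lemma 3.3.2 every iteration cuts a box of size at least $\delta_0$. By Lemma 3.3.1 there are at most $T$ such cuts. □

# 4 X-adaptation and the hybrid method

The same two lemmata apply to the variants *Xara*, *Xaca* and *aha* ([9, Algorithms 7, 10 and 14]). Section 4.1 describes them and examines their inner loop. Section 4.2 bounds the number of outer iterations.

## 4.1 Algorithms and X-Adaptation

The $\nu$-th subproblem is now posed on a box $X^\nu\subset X$, with $X^0=X$. The parameters of $e_C$ need only be valid on $X^\nu\times C$. As in [9, Sections 5.1.1 and 5.2.1], they are chosen no larger than $L$ and $\alpha$, so (2.3) persists.

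The solution $x^\nu$ still lies in $M$. Equation (3.1) gains multipliers for the bounds of $X^\nu$, and these vanish if $x^\nu\in\operatorname{int}X^\nu$. The termination test does not include them.

After the calls of $refine$, the next box is chosen according to the following condition, with fixed constants $c_1>1$ and $0<c_2<\operatorname{diam}X$.

**Condition 4.1.1.** *We have $x^\nu\in\operatorname{int}X^{\nu+1}$, $X^{\nu+1}\subset X$ and $\operatorname{diam}X^{\nu+1}>c_2$. If $x^\nu\in\partial X^\nu$, then $\operatorname{diam}X^{\nu+1}\ge c_1\operatorname{diam}X^\nu$ or $X^{\nu+1}=X$.*

This is [9, Condition 5.1.7], except that we always allow the choice $X^{\nu+1}=X$.

The parameters are then recomputed on $X^{\nu+1}$, which may make $x^\nu$ infeasible. The *inner loop* repairs this. As long as there are boxes $D\in\mathcal B$ on which $g(x^\nu,\cdot)+e_D$ takes a positive value, it applies $refine$ to them at their barycenters. In its first iterations each variant keeps the box $X$ and omits this adaptation.

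The method *Xara* uses (2.1), and *Xaca* uses (2.2). The hybrid method *aha* selects on each box the overestimator with the smaller value of $\max e_C$, and uses the threshold (3.3) belonging to that overestimator. For *aha* we define $\theta$, $\delta_0$ and $T$ with the smaller of the two thresholds. The proofs in Section 3.3 are unaffected.

**Lemma 4.1.2.** *The inner loop is finite*

*(a) for Xaca;*

*(b) for Xara, if every box of the last subproblem has $p_jq_j>0$ for some $j$;*

*(c) for aha, if all computed slopes are at least some fixed $\ell>0$.*

*Proof.* Put $x=x^\nu$. Every box $D$ occurring in the loop lies in one of the finitely many boxes $C$ of the last subproblem. With the old parameters, $g(x,\cdot)+e_C\le0$ on $C$. We show that $g(x,\cdot)+e_D\le0$ on every sufficiently small $D\subset C$. The loop then cuts only boxes whose size is at least some $\delta>0$, so it is finite by Lemma 3.3.1.

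Suppose $e_C$ is of type (2.1). By hypothesis $e_C(c)>0$ at the center $c$. A zero $y\in C$ of $g(x,\cdot)$ would satisfy $e_C(y)=0$ and would maximize $g(x,\cdot)+e_C$. This forces $y=c$, a contradiction. So $\max_Cg(x,\cdot)<0$, and (2.3) gives the claim.

Suppose $e_C$ is of type (2.2). Then so is $e_D$ for small $D$. This is clear in case (a). In case (c), the maximum of (2.1) on $D$ is at least $\ell|D|/2$, whereas that of (2.2) is at most $\alpha m|D|^2/8$. For $y\in D$ we have $d_j(y,D)\le d_j(y,C)$, and therefore

$$e_D(y)\le\frac\alpha2\,|D|\sum_jd_j(y,C),\qquad e_C(y)\ge\frac{\alpha_C}4\,\min_iw_i(C)\sum_jd_j(y,C).$$

Thus $e_D\le e_C$ on $D$ once $|D|$ is small. □

The corresponding result [9, Lemma 5.1.6] also assumes non-vanishing slopes. Read entrywise, that assumption implies the one in (b). The assumption in (c) is not made in [9]. The next example shows that the condition in (b) cannot be dropped from the lemma, and that positive slopes alone do not suffice in (c).

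**Example 4.1.3.** Let $X=[-2,2]$, $Y=B=[0,1]$ and $g(x,y)=(2-x^2)(y-1)$. Take $\mathcal B=\{B\}$, $X^\nu=[0,1]$ and $x^\nu=1$. If a box $D\ni1$ carries (2.1) with $p,q>0$, its center satisfies $c<1$. Hence $g(1,c)+e_D(c)>g(1,1)=0$, and the inner loop cuts $D$.

For *Xara*, the slopes $p=0$, $q=3$ are valid on $X^\nu\times B$ and make $x^\nu$ feasible. On $X^{\nu+1}=[0,2]$ all valid slopes are positive, so the loop never ends.

For *aha*, take $p=q=3$ and $\alpha_B=1$ on $X^\nu\times B$. Then (2.2) is selected, and $x^\nu$ is feasible because $g(1,y)+e_B(y)=(y-1)(1-y/2)\le0$. On $X^{\nu+1}=[0,6/5]$ the parameters $p=|D|/8$, $q=3$, $\alpha_D=1$ are valid for each box $D$. With them (2.1) is always selected, and again the loop never ends.

## 4.2 Convergence results

The proofs of [9, Theorems 5.1.10 and 5.2.9], on which [9, Theorem 6.2.3] rests, exclude an infinite sequence of outer iterations. We obtain a bound on their number, with no condition on the slopes beyond Section 2.2.

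**Theorem 4.2.1.** *Let Assumptions 1 and 2, (3.3) and Condition 4.1.1 hold, and put $R=\lceil\log(\operatorname{diam}X/c_2)/\log c_1\rceil$. Then Xara, Xaca and aha perform at most $T+(T+1)R$ outer iterations. Consequently Xaca terminates, and Xara and aha terminate if the respective hypothesis of Lemma 4.1.2 holds throughout the run.*

*Proof.* If $x^\nu\in\operatorname{int}X^\nu$, then (3.1) holds and Lemma 3.3.2 applies. All cuts, including those of the inner loop, are made by Algorithm 1. By Lemma 3.3.1, at most $T$ iterations therefore have $x^\nu\in\operatorname{int}X^\nu$.

The other iterations form at most $T+1$ blocks of consecutive $\nu$ with $x^\nu\in\partial X^\nu$. Within a block we have $X^\nu\neq X$, since $x^\nu\in M\subset\operatorname{int}X$. For a block of length $r$, Condition 4.1.1 thus gives $c_1^{r-1}c_2<\operatorname{diam}X$, so $r\le R$.

The last assertion follows from Lemma 4.1.2. □

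# 5 Final remarks

Limits of iterates and multipliers are unnecessary because $e_C$ does not depend on $x$. Each subproblem of *ara* and *aca* already delivers the exact stationarity equation for $SIP$. Only the conditions on the indices can fail, and they can fail only on large boxes.

We also do not need boxes to shrink around accumulation points of the splitting points, which is the content of [9, Lemma 3.3.5]. That statement requires some care. Cutting $[0,1]$ at $\frac12,\frac34,\frac58,\frac9{16},\dots$ leaves the box $[0,\frac12]$ intact, although it contains the limit point.

The bound $T$ does not depend on $f$, on $n$, or on which stationary points the solver returns. For fixed $B$, $\mathcal B_0$ and $\epsilon$ it is $O\big((\epsilon_{split}\min\{\epsilon_Y,\epsilon_{split}\})^{-m}\big)$. We do not claim that this order is sharp.
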